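# Exponential sensitivity of controlled simulated annealing for nearly quadratic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled simulated annealing adds to the Langevin dynamics the velocity field of least norm that carries the Gibbs measures along a cooling schedule. The resulting process has the correct marginals at any cooling speed. We show that this does not extend to stability of its trajectories, even for strongly convex objectives.

Suppose the temperature is halved along an exponential schedule. For every large dimension $d$ and every cooling time up to $c\sqrt d$, we construct a potential, arbitrarily $C^k$-close to $|z|^2/2$, for which infinitesimal errors at most starting points are amplified by $e^{c\sqrt d}$ in mean over the noise. The flow of the control alone separates exponentially close points to a constant distance, although the optimal transport map between the same two measures is a contraction. The exponent $\sqrt d$ is sharp for this flow: for every smooth convex potential with quadratic confinement and a Lipschitz control, the mean logarithmic amplification is at most $\sqrt d\log2$.

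## 1 Introduction

A diffusion in a cooling energy landscape lags behind its momentary equilibrium, and the lag grows with the speed of cooling. Molin, Ringh, Schauer and Sharma [20] remove it by adding a deterministic drift. Among all drifts that do so they choose the one of least kinetic energy, which is a derivative of optimal transport maps. With this control, the law of the process follows the Gibbs measures however short the cooling time is.

In this work we ask what the control does to individual particles. It can only be computed approximately, so one would like small errors to remain small. For a well-conditioned convex objective this seems plausible, because the Langevin dynamics contracts and optimal transport maps have dimension-free Lipschitz constants. We show that the minimal control can nevertheless be chaotic, and we find the worst-case order of its exponent.

To be precise, let $U\colon\mathbb R^d\to\mathbb R$ be the objective, let $\beta\colon[0,1]\to[1,\infty)$ be a cooling schedule, and let $\mu_t\propto e^{-\beta(t)U}dz$ be the Gibbs curve. The control $v_t$ is the solution of least $L^2(\mu_t)$-norm of
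$$
\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0. \tag{1.1}
$$
The controlled process $X_t=X_t(z)$ solves
$$
dX_t=\big(v_t(X_t)-\lambda\nabla U(X_t)\big)\,dt+\sqrt{2\lambda/\beta(t)}\,dB_t,\qquad X_0=z. \tag{1.2}
$$
For $\lambda>0$, the time change $t\mapsto\lambda t$ turns (1.2) into the process of [20, Section 4.1] on $[0,\lambda]$. We therefore call $\lambda$ the *cooling time*. The case $\lambda=0$ is the flow of the control alone.

The results of [20] hold for every cooling time. Our question is whether they can be complemented, for fast cooling, by a bound on the sensitivity $|DX_1(z)|$ that is polynomial in $d$. For $\beta(t)=2^t$ we prove the following.

* They cannot. For large $d$ and each $\lambda\le c\sqrt d$ there is a nearly quadratic potential, satisfying Assumptions A1–A5 of [20], with $\mathbb E|DX_1(z)|\ge e^{c\sqrt d}$ for most $z$ (Theorem 3.1).
* For smooth $U$ with $\nabla^2U\succeq\alpha I\succeq0$ that satisfy the same assumptions, the mean of $\log|DX_1|$ is at most $\sqrt d\log2-\alpha\lambda$ (Proposition 3.2).
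* If moreover $\alpha>0$, the uncontrolled process stays within Wasserstein distance $\alpha^{-3/2}\sqrt d/\lambda$ of the Gibbs curve (Proposition 3.2).

So in the worst case, stability requires a cooling time of the same order at which the control stops being needed.

### 1.1 Related work

The existence of the minimal velocity field is proved in [20] and, for more general curves of Boltzmann densities, in [8]. The closest negative results we know of are due to Chemseddine, Wald, Duong and Steidl [8], Guo, Tao and Chen [15], and Chen and Liu [9]. They exhibit multimodal targets for which the velocity has exponentially large norm, because mass must cross a region of low probability. This mechanism is absent here. Our measures are uniformly log-concave and $\|v_t\|_{L^2(\mu_t)}\le\sqrt d$.

Other transport maps behave well in this setting. By Caffarelli's theorem [7, 10], the optimal map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\Lambda/\alpha}$-Lipschitz if $\nabla^2V_0\preceq\Lambda I$ and $\nabla^2V_1\succeq\alpha I\succ0$. The heat flow map of Kim and Milman also has dimension-free bounds [17, 12, 6]. Theorem 3.1 rules out an analogue for the flow of $v_t$. The scale $\sqrt d$ is familiar from uncontrolled annealing of convex objectives [16], where it comes from the overlap of consecutive Gibbs measures.

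The proof combines several known ideas.

* Transport around a closed loop of measures rearranges the particles. This is the holonomy of Otto's geometry [21]. Abdelgalil and Georgiou [1, 2] studied it and showed that, on compact manifolds, it realizes the identity component of the measure-preserving diffeomorphisms. Lemma 4.1 is an approximate Gaussian version with uniformly small loops.
* Stretching by random shears goes back to Furstenberg [14] and Pierrehumbert [22]; see also [5].
* Our bounds for the Poisson equation follow the coupling method of Mackey and Gorham [19].
* The passage from infinitesimal to finite separation is an elementary case of an idea of Yomdin [23].

The new step is to make the Gibbs curve of a single convex potential run through about $\sqrt d$ independent loops. We then show that their stretching accumulates, although the control depends on all the loops at once.

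### 1.2 Outline

Section 2 collects notation and background. Section 3 states the main theorem and proves the upper bound. We construct the potential in Section 4 and prove the lower bound in Section 5. Two proofs are deferred to Appendix A.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and for the operator norm of matrices and multilinear maps. The Frobenius norm is $\|\cdot\|_{\rm Fr}$. For a smooth map $f$, let
$$
[f]_l(z)=\max_{0\le i\le l}|D^if(z)|,\qquad \|f\|_l=\sup_z\,[f]_l(z).
$$
The space $C_b^\infty$ consists of those $f$ for which every $\|f\|_l$ is finite. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and we identify measures with their densities.

When $d=n+2$, we write $z=(y,x)\in\mathbb R^n\times\mathbb R^2$ and
$$
r=|y|,\qquad \rho=r/\sqrt n,\qquad s=r-\sqrt n .
$$
If $f\ge0$ is a 1-Lipschitz function of a standard Gaussian vector and $\mathbb Ef^2=n$, the Gaussian Poincaré inequality gives $|\mathbb Ef-\sqrt n|\le1$. Gaussian concentration then gives
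$$
\mathbb E\,e^{|f-\sqrt n|}\le2e^{3/2},\qquad\text{and in particular}\qquad\int e^{|s|}\,d\gamma_d\le2e^{3/2}. \tag{2.1}
$$

### 2.2 Controlled simulated annealing

Assumptions A1–A3 of [20] ask that $U\in C^1$ has minimum value zero, and that $U(z)$ and $\langle\nabla U(z),z\rangle$ are at least a positive multiple of $|z|^2$ outside a ball. Let $\beta$ be $C^1$. By [20, Theorem 3.6], there is then a unique $h_t\in H^1(\mu_t)$ of mean zero whose gradient solves (1.1), and $v_t=\nabla h_t$ is the solution of least norm. The equation for $h_t$ reads
$$
\Delta h_t-\beta(t)\langle\nabla U,\nabla h_t\rangle=\beta'(t)\Big(U-\int U\,d\mu_t\Big). \tag{2.2}
$$

Assumption A5 asks that $v_t$ is continuous in $t$ and Lipschitz in space, uniformly in $t$. It implies the linear growth condition A4. Under these assumptions,
$$
X_0\sim\mu_0\quad\Longrightarrow\quad X_t\sim\mu_t\ \text{ for all }t\in[0,1]. \tag{2.3}
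$$
For $\lambda>0$ this is [20, Proposition 4.2] together with continuity in $t$. For $\lambda=0$ it is [3, Proposition 8.1.8].

Solutions of (1.2) with different starting points are always driven by the same Brownian motion.

### 2.3 The Poisson equation near a Gaussian measure

Call $V\in C_b^\infty(\mathbb R^d)$ *admissible* if $\|V\|_2\le\frac12$. Let $\nu_V\propto e^{-V}\gamma_d$ be the associated probability measure. Then $e^{-1}\gamma_d\le\nu_V\le e\gamma_d$.

The next lemma is proved in Appendix A.1. Its constants do not depend on the dimension.

**Lemma 2.1.** *Let $V$ be admissible and $g\in C_b^\infty$. There is exactly one bounded smooth gradient field $u=u[V,g]$ with*
$$
\nabla\cdot(u\,\nu_V)=\Big(g-\int g\,d\nu_V\Big)\nu_V .
$$

*(i) For $l\ge1$ we have $\|u\|_{l-1}\le C\|g\|_l$, where $C$ depends only on $l$ and a bound for $\|V\|_{l+1}$. The map $(V,g)\mapsto u$ is continuous in $C_b^\infty$.*

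*(ii) Let $d=n+2$ and let $(V',g')$ be a second such pair. Suppose that $\|V\|_4,\|V'\|_4,\|g'\|_3\le\Lambda$ and that $[V-V']_3+[g-g']_2\le\eta e^{|s|}$ on $\mathbb R^d$. Then*
$$
\big[u[V,g]-u[V',g']\big]_1\le C(\Lambda)\,\eta\,e^{|s|}.
$$

If $\sigma\mapsto V_\sigma$ is a smooth curve of admissible functions, then $u[V_\sigma,\partial_\sigma V_\sigma]$ solves the continuity equation for $\sigma\mapsto\nu_{V_\sigma}$.

## 3 Sensitivity of the controlled process

We can now state the main result.

**Theorem 3.1.** *Let $\beta(t)=2^t$, and fix an integer $k\ge2$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$. There are constants $c,c',C,d_0>0$, depending only on $k,\varepsilon,\delta$, with the following property. For every $d\ge d_0$ there is a random function $W$, taking finitely many values in $C_c^\infty(\mathbb R^d)$, such that $\|W\|_k\le\varepsilon$, the potential*
$$
U(z)=\tfrac12|z|^2+W(z)
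$$
*always satisfies A1–A5, and the following hold.*

*(i) Fix $\lambda\in[0,c\sqrt d]$. With probability at least $1-\delta$ over $W$, the set of $z$ for which*
$$
\mathbb E\,|DX_1(z)|\ge e^{c\sqrt d} \tag{3.1}
$$
*has $\mu_0$-measure at least $1-\delta$. The expectation is over the Brownian motion only.*

*(ii) Let $\lambda=0$. For every value of $W$ and every $z$ satisfying (3.1), there are $z'\in\mathbb R^d$ and $t\in[0,1]$ with*
$$
|z'-z|\le e^{-c\sqrt d/2},\qquad |X_t(z')-X_t(z)|\ge c'.
$$

*(iii) For every value of $W$, the field $v_t$ is $C\sqrt d$-Lipschitz. Hence $|DX_1|\le e^{C\sqrt d-\lambda/2}$ for all $\lambda\ge0$.*

For comparison, Caffarelli's theorem shows that the optimal transport map from $\mu_0$ to $\mu_1$ has Lipschitz constant at most $\sqrt{(1+\varepsilon)/(2-2\varepsilon)}$. It is a contraction when $\varepsilon<\frac13$.

Before proving the theorem, we look at the unperturbed potential and at the limits imposed by convexity.

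### 3.1 The Gaussian case

Let $W=0$ and $\beta(t)=2^t$. Then $v_t(z)=-\frac{\log2}2z$, and therefore $DX_1=2^{-1/2}e^{-\lambda}I$. The process contracts in every dimension and for every cooling time. In the variable $\sqrt{\beta(t)}\,z$, the Gibbs curve is constant and the control vanishes. We will carry out the construction in this variable.

### 3.2 An upper bound in the convex case

**Proposition 3.2.** *Let $U$ be smooth with $\nabla^2U\succeq\alpha I$ for some $\alpha\ge0$. Let $\beta$ be $C^1$ and non-decreasing, and assume A1–A5. Then, for every $\lambda\ge0$,*
$$
\int\mathbb E\big(\log|DX_1(z)|+\alpha\lambda\big)_+\,\mu_0(dz)\le\sqrt d\,\log\frac{\beta(1)}{\beta(0)}. \tag{3.2}
$$
*Suppose further that $\alpha,\lambda>0$ and $\beta(t)=2^t$. Let $\widetilde X$ solve (1.2) with the term $v_t$ removed and $\widetilde X_0\sim\mu_0$. Then, for all $t\in[0,1]$,*
$$
\mathcal W_2\big(\operatorname{Law}\widetilde X_t,\mu_t\big)\le\alpha^{-3/2}\sqrt d/\lambda .
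$$

*Proof.* Let $\mathcal L=\Delta-\beta(t)\langle\nabla U,\nabla\rangle$. For $f\in C_c^\infty$, the integrated Bochner formula gives
$$
\int\big(\|\nabla^2f\|_{\rm Fr}^2+\alpha\beta(t)|\nabla f|^2\big)\,d\mu_t\le\int(\mathcal Lf)^2\,d\mu_t .
$$
The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ [4, Corollary 3.2.2]. Since $h_t$ and $\mathcal Lh_t$ belong to $L^2(\mu_t)$, the inequality extends to $h_t$, which is smooth by elliptic regularity.

Every log-concave probability density $\pi$ on $\mathbb R^d$ satisfies $\operatorname{Var}_\pi(\log\pi)\le d$. This is a result of Nguyen and of Wang; see [13]. With (2.2) we obtain
$$
\int\big(\|Dv_t\|_{\rm Fr}^2+\alpha\beta(t)|v_t|^2\big)\,d\mu_t\le\beta'(t)^2\operatorname{Var}_{\mu_t}U\le d\,\frac{\beta'(t)^2}{\beta(t)^2}. \tag{3.3}
$$

The derivative of the process solves $\frac d{dt}DX_t=(Dv_t-\lambda\nabla^2U)(X_t)\,DX_t$. Therefore
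$$
\log|DX_1|+\alpha\lambda\le\int_0^1\|Dv_t(X_t)\|_{\rm Fr}\,dt .
$$
Taking expectations and using (2.3), Cauchy–Schwarz and (3.3) proves (3.2).

For the second claim, give $X$ and $\widetilde X$ the same starting point and the same noise. Strong convexity yields
$$
|X_t-\widetilde X_t|\le\int_0^te^{-\alpha\lambda(t-t')}|v_{t'}(X_{t'})|\,dt'.
$$
By (3.3) we have $\|v_t\|_{L^2(\mu_t)}\le\sqrt{d/\alpha}\,\log2$, and Minkowski's inequality finishes the proof. ∎

Second-derivative bounds for this Poisson equation also appear in filtering [18]. Bounding logarithmic stretching by a Sobolev norm of the velocity is standard [11].

For $\lambda=0$, Theorem 3.1(i) gives potentials for which the left side of (3.2) is at least $(1-\delta)c\sqrt d$. Thus the two results match up to a constant factor.

## 4 Construction of the potential

Under $\mu_t$, the radius $|y|$ is concentrated in a window of width of order one around $\sqrt{n/\beta(t)}$. While the temperature is halved, this window travels a distance of order $\sqrt n$. So the radius acts as a clock. If $W$ depends slowly on $|y|$, the two remaining coordinates $x$ see a time-dependent potential of our choice. We let their law run through closed loops, each of which stirs the plane.

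### 4.1 Loops of measures on $\mathbb R^2$

A *loop* is a function $w\in C_c^\infty((0,1)\times\mathbb R^2)$ such that every $w(\sigma,\cdot)$ is admissible. The curve $\sigma\mapsto\nu_{w(\sigma,\cdot)}$ starts and ends at $\gamma_2$.

The *holonomy* $F_w$ is the time-one map of the field $u[w(\sigma,\cdot),\partial_\sigma w(\sigma,\cdot)]$. By Lemma 2.1, the maps $DF_w$, $(DF_w)^{-1}$ and $D^2F_w$ are bounded.

Let $\mathcal D$ be the set of finite compositions of time-one maps of fields $b\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ with $\nabla\cdot(b\gamma_2)=0$. The following lemma, proved in Appendix A.2, shows that small loops can have large holonomy.

**Lemma 4.1.** *For every $F\in\mathcal D$, $k\ge2$ and $\eta>0$, there is a loop $w$ with $\sup_\sigma\|w(\sigma,\cdot)\|_k\le\eta$ and $\|F_w-F\|_1\le\eta$.*

A holonomy does not stretch the direction of the clock, and small errors could steer a tangent vector into that direction. We therefore follow a vector together with a plane that contains it. For a $3\times3$ matrix $P$ with $\det P>0$ and unit vectors $\xi,\zeta\in\mathbb R^3$, put
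$$
\ell(P,\xi,\zeta)=\log|P\xi|+\log|(\operatorname{cof}P)\zeta|,\qquad\operatorname{cof}P=(\det P)P^{-T}.
$$
The cofactor map is multiplicative and satisfies $|\operatorname{cof}P|\le|P|^2$. If $\xi\perp\zeta$, then $P\xi\perp(\operatorname{cof}P)\zeta$. Two orthogonal vectors cannot both point along the clock, and this gives the next lemma.

**Lemma 4.2.** *For every $\delta_1\in(0,1)$ there are a compact set $K\subset\mathbb R^2$ with $\gamma_2(K)\ge1-\delta_1$, a number $\Gamma\ge24$, and loops $w_1,\dots,w_m$ with $\sup_\sigma\|w_i(\sigma,\cdot)\|_k\le2^{-k}\varepsilon$, such that the functions*
$$
\ell_i(x,\xi,\zeta)=\ell\big(\operatorname{diag}(1,DF_{w_i}(x)),\xi,\zeta\big),\qquad\bar\ell=\frac1m\sum_{i=1}^m\ell_i
$$
*satisfy*
$$
\bar\ell(x,\xi,\zeta)\ge\Gamma\big(\mathbf 1_K(x)-\tfrac14\big) \tag{4.1}
$$
*for all $x\in\mathbb R^2$ and all orthonormal $\xi,\zeta$.*

*Proof.* *Two families of shears.* Let $K=\{|x|\le R,\ |x_1|\ge1/R\}$, with $R$ so large that $\gamma_2(K)\ge1-\delta_1$. Choose $p,\chi\in C_c^\infty(\mathbb R^2)$ with $p$ radial, such that $p=|x|^2/2$ and $\chi=x_1$ on $\{|x|\le R+1\}$. Write $x^\perp=(-x_2,x_1)$.

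Let $T_\tau\in\mathcal D$ be the flow of $p(x)x^\perp$. It rotates $x$ by the angle $\tau p(x)$. So $DT_\tau(x)$ is a rotation times $I+\tau x^\perp\nabla p(x)^T$, and it has determinant one.

The field $b=\gamma_2^{-1}(\nabla(\chi\gamma_2))^\perp$ satisfies $\nabla\cdot(b\gamma_2)=0$, and $\langle b,\nabla p\rangle=x_2$ near $K$. Let $S_0=\mathrm{Id}$, and let $S_1$ be the flow of $b$ at a time $\tau_0>0$. Uniformly on $K$,
$$
\det\big(\nabla(p\circ S_0),\nabla(p\circ S_1)\big)=\tau_0x_1+O(\tau_0^2).
$$
Fix $\tau_0$ so small that neither this determinant nor $S_1$ vanishes on $K$. By compactness,
$$
\inf_{x\in K,\ |a|=1}\ \max_{i=0,1}\ |\langle\nabla(p\circ S_i)(x),a\rangle|\,|S_i(x)|>0. \tag{4.2}
$$

*Stretching in the plane.* Let $F=T_\tau\circ S_i$, where $\tau\in[-L,L]$ and $i\in\{0,1\}$ are independent and uniform, and $L\ge1$. For a unit vector $a\in\mathbb R^2$,
$$
|DF(x)a|=\big|DS_i(x)a+\tau\langle\nabla(p\circ S_i)(x),a\rangle S_i(x)^\perp\big|.
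$$
For any vectors $a_0\ne0$ and $a_1$ we have
$$
\frac12\int_{-1}^1\log|a_0+ta_1|\,dt\ge\log\max(|a_0|,|a_1|)-2. \tag{4.3}
$$
Indeed, if $|a_0|\ge2|a_1|$, then $|a_0+ta_1|\ge|a_0|/2$. Otherwise we use $|a_0+ta_1|\ge|a_1||t-t_0|$ for a suitable $t_0$, which makes the left side at least $\log|a_1|-1$.

Put $\Gamma=\frac12\log L$. By (4.2) and (4.3), there is a constant $C_0$, independent of $L$, such that for all $x$ and all unit $a$,
$$
\mathbb E\log|DF(x)a|\ge\Gamma\mathbf 1_K(x)-C_0,\qquad|\log\det DF(x)|\le C_0 .
$$

*Adding the clock.* Let $Q=DF(x)$ and $P=\operatorname{diag}(1,Q)$. Then $\operatorname{cof}P=\operatorname{diag}(\det Q,\operatorname{cof}Q)$, and $|(\operatorname{cof}Q)a|=|Qa^\perp|$. Write $\xi=(\xi_0,\sqrt{1-\xi_0^2}\,a)$ and $\zeta=(\zeta_0,\sqrt{1-\zeta_0^2}\,\tilde a)$ with unit vectors $a,\tilde a$. Concavity of the logarithm gives
$$
\ell(P,\xi,\zeta)\ge(1-\xi_0^2)\log|Qa|+\zeta_0^2\log\det Q+(1-\zeta_0^2)\log|Q\tilde a^\perp| .
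$$
Orthonormality implies $\xi_0^2+\zeta_0^2\le1$. Hence $\mathbb E\,\ell(P,\xi,\zeta)\ge\Gamma\mathbf 1_K(x)-2C_0$.

Fix $L$ so that $\Gamma\ge\max(24,8C_0+8)$. The maps $F$ equal the identity outside a fixed ball. By uniform continuity, we may replace the law of $\tau$ by the uniform law on a fine finite grid, losing at most $1$ in the last estimate. We then replace each of the finitely many maps $F$ by a holonomy from Lemma 4.1, again losing at most $1$. This proves (4.1). ∎

### 4.2 Writing the loops into the potential

Fix the objects of Lemma 4.2 for $\delta_1=\delta^2/100$. Let $d=n+2$, let $\theta\in(0,1)$ be a small number to be chosen, and set
$$
N=\lfloor\theta\sqrt n\rfloor .
$$
We assume $n\ge5$ and $N\ge1$. **From here on, $C$ denotes constants that may depend on the loops and on the order of a derivative, but not on $\theta$, $n$, $\lambda$ or the word $\omega$ below.**

For a word $\omega=(\omega_0,\dots,\omega_{N-1})\in\{1,\dots,m\}^N$, let
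$$
w^\omega(\sigma,x)=\sum_{j=0}^{N-1}w_{\omega_j}(\sigma-j,x),
$$
with each loop extended by zero. For $\sigma\in[0,N]$, define
$$
V_\sigma(y,x)=\rho^2\,w^\omega\big(\sigma-2N\log_2\rho,\ x/\rho\big),\qquad W=V_0. \tag{4.4}
$$
These functions vanish unless $2^{-1/2}<\rho<2^{1/2}$, so they belong to $C_c^\infty(\mathbb R^d)$. The random function of Theorem 3.1 is obtained by drawing $\omega$ uniformly. The form of (4.4) is chosen so that
$$
\beta(t)\,W\big(z/\sqrt{\beta(t)}\big)=V_{Nt}(z),\qquad\beta(t)=2^t. \tag{4.5}
$$

We compare $V_\sigma$ with two simpler functions. The first is $\bar V_\sigma(y,x)=w^\omega(\sigma,x)$, which corresponds to a perfect clock. The second is $V_\sigma^j$, defined by (4.4) with only the loops $\omega_0,\dots,\omega_{j-1}$ kept in the sum. Let $u_\sigma=u[V_\sigma,\partial_\sigma V_\sigma]$, and define $\bar u_\sigma$ and $u_\sigma^j$ in the same way.

**Lemma 4.3.** *If $\theta$ is small enough, then $\|V_\sigma\|_k\le\varepsilon$ and $\|V_\sigma^j\|_k\le\varepsilon$. For each $l$, the norms $\|\cdot\|_l$ of $V_\sigma,V^j_\sigma,u_\sigma,u^j_\sigma,\bar u_\sigma$ are at most $C$. Moreover,*
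$$
[u_\sigma-\bar u_\sigma]_1\le C\theta e^{|s|}\qquad(0\le\sigma\le N), \tag{4.6}
$$
$$
[u_\sigma-u_\sigma^j]_1+[V_\sigma-V_\sigma^j]_2\le Ce^{-(j-\sigma)/(5\theta)}e^{|s|}\qquad(0\le\sigma\le j). \tag{4.7}
$$

*Proof.* On the shell $\frac12\le\rho\le2$, the derivatives of $\rho$ and $\log\rho$ of order $i\ge1$ are at most $Cn^{-i/2}$. Since $1\le N\le\theta\sqrt n$, all derivatives of positive order of $\rho$ and $2N\log_2\rho$ are at most $C\theta$ there.

Put $\Phi(\rho,\tau,x)=\rho^2w^\omega(\tau,x/\rho)$. Its derivatives are bounded by $C$ for $\rho\in[\frac12,2]$, and
$$
V_\sigma=\Phi(\rho,\sigma-2N\log_2\rho,x),\qquad\bar V_\sigma=\Phi(1,\sigma,x).
$$
By the chain rule, all derivatives of $V_\sigma$ and $\partial_\sigma V_\sigma$ are bounded by $C$, and every term containing a derivative in $y$ is bounded by $C\theta$. The pure $x$-derivatives of $V_\sigma$ of order at most $k$ are bounded by $2^{k/2}2^{-k}\varepsilon\le\varepsilon/2$. Hence $\|V_\sigma\|_k\le\varepsilon$ for small $\theta$. The same holds for $V_\sigma^j$, and Lemma 2.1(i) bounds the fields.

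On the shell we also have $|\rho-1|+|2N\log_2\rho|\le C\theta|s|$. Therefore
$$
[V_\sigma-\bar V_\sigma]_3+[\partial_\sigma V_\sigma-\partial_\sigma\bar V_\sigma]_2\le C\theta(1+|s|).
$$
This remains true off the shell, where $\theta|s|\ge\frac12$. Lemma 2.1(ii) now gives (4.6).

Finally, let $\sigma\le j$. The function $V_\sigma-V_\sigma^j$ and its derivatives vanish unless $-2N\log_2\rho\ge j-\sigma$ and $\rho\ge2^{-1/2}$. At such points,
$$
|s|=\sqrt n\,(1-\rho)\ge\sqrt n\,\rho\log\frac1\rho\ge\frac{\log2}{2\sqrt2}\,\frac{j-\sigma}\theta\ge\frac{j-\sigma}{5\theta}.
$$
So $[V_\sigma-V_\sigma^j]_3+[\partial_\sigma V_\sigma-\partial_\sigma V_\sigma^j]_2\le Ce^{-(j-\sigma)/(5\theta)}e^{|s|}$, and Lemma 2.1(ii) gives (4.7). ∎

The potential $U=|z|^2/2+W$ is strongly convex, and it equals $|z|^2/2$ near the origin and outside a ball. Thus it satisfies A1–A3.

By (4.5), the dilation $z\mapsto\sqrt{\beta(t)}\,z$ maps $\mu_t$ to $\nu_{V_{Nt}}$. Consequently, (1.1) is solved by
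$$
v_t(z)=-\frac{\log2}2\,z+\frac N{\sqrt{\beta(t)}}\,u_{Nt}\big(\sqrt{\beta(t)}\,z\big). \tag{4.8}
$$
This is the gradient of a function in $H^1(\mu_t)$, so it is the minimal velocity field. It is continuous in $t$ and $CN$-Lipschitz in space, which gives A4 and A5. Since $\nabla^2U\succeq\frac12I$, Theorem 3.1(iii) follows.

## 5 Growth of the derivative

Put $\sigma=Nt$, $\kappa=\lambda/N$ and $Z_\sigma=\sqrt{\beta(t)}\,X_t$. By (4.5) and (4.8), with a new Brownian motion again called $B$,
$$
dZ_\sigma=\big(\nabla H_\sigma(Z_\sigma)-\kappa Z_\sigma\big)\,d\sigma+\sqrt{2\kappa}\,dB_\sigma,\qquad\nabla H_\sigma=u_\sigma-\kappa\nabla V_\sigma. \tag{5.1}
$$
We write $Z_\sigma=(y_\sigma,x_\sigma)$. The derivative $J_\sigma$ of $Z_\sigma$ in its starting point solves $J_\sigma'=(\nabla^2H_\sigma(Z_\sigma)-\kappa I)J_\sigma$, and $DX_1=J_N/\sqrt2$.

Throughout this section we assume $0\le\kappa\le\theta^2$. We start from $Z_0\sim\gamma_d$, because this law does not depend on $\omega$. Since $\gamma_d\le e\,\nu_{V_0}$, it follows from (2.3) that for every $\omega$,
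$$
\operatorname{Law}(Z_\sigma)\le e\,\nu_{V_\sigma}\le e^2\gamma_d,\qquad\text{and hence}\qquad\mathbb E\,e^{|s(Z_\sigma)|}+\mathbb E|x_\sigma|\le C. \tag{5.2}
$$

### 5.1 Reduction to three dimensions

By uniqueness in Lemma 2.1, $H_\sigma$ is invariant under orthogonal maps of $y$. So $H_\sigma(z)=\widetilde H_\sigma(q)$ with $q=(r,x)$, where $\widetilde H_\sigma$ is the restriction of $H_\sigma$ to a three-dimensional coordinate subspace. Let $q_\sigma=(r_\sigma,x_\sigma)$ be the value of $q$ at $Z_\sigma$. Define $3\times3$ matrices by
$$
M_\sigma(q)=\nabla^2\widetilde H_\sigma(q)-\kappa I-\frac{\kappa(n-1)}{\max(r,\sqrt n/2)^2}\operatorname{diag}(1,0,0), \tag{5.3}
$$
$$
A_\sigma'=M_\sigma(q_\sigma)A_\sigma,\qquad A_0=I .
$$
The function $M_\sigma$ is bounded by $C$ and is $C$-Lipschitz.

**Lemma 5.1.** *Fix $\omega$, and let $\mathcal E=\{r_\sigma\ge\sqrt n/2\text{ for all }\sigma\le N\}$. If $\theta$ is small enough, then $\mathbb P(\mathcal E^c)\le C/\sqrt n$. Further, there is a sigma-algebra $\mathcal G$, for which $Z_0$ and the path $(q_\sigma)$ are measurable, such that*
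$$
\mathbb E\big[\,|J_N|\ \big|\ \mathcal G\big]\ge|A_N|\quad\text{almost surely on }\mathcal E .
$$

*Proof.* Almost surely $y_\sigma$ never vanishes. For $\kappa>0$ this follows from Girsanov's theorem, and for $\kappa=0$ from the invariance of $\{y=0\}$.

Let $\hat y=y/r$, $P^\perp=I-\hat y\hat y^T$ and $B=(B^y,B^x)$. Put $dB^r=\langle\hat y,dB^y\rangle$. The drift of $y$ is radial, so Itô's formula gives
$$
dr=\Big(\partial_r\widetilde H_\sigma+\kappa\frac{n-1}r-\kappa r\Big)d\sigma+\sqrt{2\kappa}\,dB^r,\qquad
d\hat y=-\kappa\frac{n-1}{r^2}\,\hat y\,d\sigma+\frac{\sqrt{2\kappa}}rP^\perp dB^y .
$$

By (2.1), $r_0\ge\frac78\sqrt n$ except with probability $Ce^{-\sqrt n/8}$. Below this level the drift of $r$ is at least $-C$, and $CN\le\sqrt n/8$ for small $\theta$. A descent to $\sqrt n/2$ therefore forces $\sqrt{2\kappa}\,B^r$ to oscillate by at least $\sqrt n/4$ on $[0,N]$. By Doob's inequality, this has probability at most $CN/n$. The first claim follows.

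The pair $(B^r,B^x)$ is a three-dimensional Brownian motion. Let $\mathcal G$ be generated by its path and by $Z_0$. The process $q$ solves a closed equation driven by this Brownian motion, with a drift that is locally Lipschitz on $\{r>0\}$. So $q$ is $\mathcal G$-measurable.

Let $\Pi_\sigma=\operatorname{diag}(\hat y_\sigma^T,I_2)$, a $3\times d$ matrix with orthonormal rows. Rotational symmetry gives $\Pi\,\nabla^2H=(\nabla^2\widetilde H)\,\Pi$. Let $J^y$ denote the first $n$ rows of $J$, and let $\widehat M$ be (5.3) with $r$ in place of the maximum. Then
$$
d(\Pi J)=\widehat M_\sigma(q_\sigma)\,\Pi J\,d\sigma+\frac{\sqrt{2\kappa}}r\,(1,0,0)^T\,(P^\perp dB^y)^TJ^y .
$$

The process $J$ is bounded, and $\mathbb E\int_0^Nr^{-2}d\sigma<\infty$ by (5.2). Hence the first term is integrable and the second defines a square-integrable martingale. This martingale has zero covariation with $(B^r,B^x)$. By Itô's representation theorem, its conditional expectation given $\mathcal G$ vanishes.

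It follows that $\mathbb E[\Pi_\sigma J_\sigma\mid\mathcal G]$ solves the linear equation with coefficient $\widehat M_\sigma(q_\sigma)$ and initial value $\Pi_0$. On $\mathcal E$ it therefore equals $A_\sigma\Pi_0$. Since $|A_N\Pi_0|=|A_N|$ and $|\Pi_NJ_N|\le|J_N|$, Jensen's inequality proves the second claim. ∎

### 5.2 Accumulation of the stretching

Now let $\omega$ be uniform and independent of $(Z_0,B)$.

**Proposition 5.2.** *If $\theta$ is small enough and $n$ is then large enough, we have for every $\kappa\in[0,\theta^2]$*
$$
\mathbb P\big(|A_N|\ge e^N\big)\ge1-16\delta_1 .
$$

*Proof.* Fix orthonormal $\xi,\zeta\in\mathbb R^3$. Let $\xi_\sigma$ and $\zeta_\sigma$ be the unit vectors in the directions of $A_\sigma\xi$ and $(\operatorname{cof}A_\sigma)\zeta$. They remain orthonormal. With $M=M_\sigma(q_\sigma)$, they solve
$$
\xi_\sigma'=M\xi_\sigma-\langle\xi_\sigma,M\xi_\sigma\rangle\xi_\sigma,\qquad
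\zeta_\sigma'=-M^T\zeta_\sigma+\langle\zeta_\sigma,M\zeta_\sigma\rangle\zeta_\sigma. \tag{5.4}
$$
Let $P_j=A_{j+1}A_j^{-1}$. Telescoping and $|\operatorname{cof}A_N|\le|A_N|^2$ give
$$
3\log|A_N|\ge\sum_{j=0}^{N-1}\ell(P_j,\xi_j,\zeta_j). \tag{5.5}
$$

*Step 1: each factor is close to the derivative of a holonomy.* By uniqueness in Lemma 2.1, for $\sigma\in[j,j+1]$ we have $\bar u_\sigma(y,x)=(0,b_\sigma(x))$, where $b_\sigma$ is the planar field of the loop $w_{\omega_j}$ at time $\sigma-j$. Let $\bar x_\sigma$ follow this field from $\bar x_j=x_j$. By (4.6),
$$
[\nabla H_\sigma-\bar u_\sigma]_1\le C\theta e^{|s|}.
$$
Subtracting the equations for $x_\sigma$ and $\bar x_\sigma$ and using (5.2), we get
$$
\mathbb E|x_\sigma-\bar x_\sigma|\le C\int_j^\sigma\mathbb E|x_{\sigma'}-\bar x_{\sigma'}|\,d\sigma'+C(\theta+\kappa+\sqrt\kappa).
$$
Grönwall's inequality gives $\mathbb E|x_\sigma-\bar x_\sigma|\le C\theta$ on $[j,j+1]$. Using (4.6) and (5.2) once more,
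$$
\mathbb E\big|M_\sigma(q_\sigma)-\operatorname{diag}(0,Db_\sigma(\bar x_\sigma))\big|\le C\theta .
$$
Both matrices are bounded by $C$. The linear equations they define have solution matrices $P_j$ and $\operatorname{diag}(1,DF_{w_{\omega_j}}(x_j))$ over $[j,j+1]$, so these differ by at most $C\theta$ in $L^1$. The function $\ell$ is Lipschitz where $P$ and $P^{-1}$ are bounded. Therefore
$$
\mathbb E\big|\ell(P_j,\xi_j,\zeta_j)-\ell_{\omega_j}(x_j,\xi_j,\zeta_j)\big|\le C\theta. \tag{5.6}
$$

*Step 2: the state hardly depends on future loops.* The state $\Xi_j=(Z_j,\xi_j,\zeta_j)$ need not be independent of $\omega_j$, because the Poisson equation is nonlocal. Let $\Xi^j_\sigma$ solve (5.1) and (5.4) with $V^j,u^j$ in place of $V,u$, using the same initial data and the same Brownian motion. Then $\Xi_j^j$ is a function of $Z_0$, $B$ and $\omega_0,\dots,\omega_{j-1}$.

The noise cancels in $\Xi_\sigma-\Xi_\sigma^j$, and both drifts are $C$-Lipschitz. We evaluate the difference of the drifts along $\Xi_\sigma$ and bound it by (4.7). Grönwall's inequality gives
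$$
|\Xi_j-\Xi_j^j|\le C\int_0^je^{C(j-\sigma)}\,e^{-(j-\sigma)/(5\theta)}\,e^{|s(Z_\sigma)|}\,d\sigma .
$$
When $1/(5\theta)\ge2C$, the decay outweighs the growth. Then (5.2) yields, uniformly in $j$,
$$
\mathbb E|\Xi_j-\Xi_j^j|\le C\theta. \tag{5.7}
$$

*Step 3: averaging.* Regard $\ell_i$ and $\bar\ell$ as bounded Lipschitz functions of the state. The variables $(\ell_{\omega_j}-\bar\ell)(\Xi_j^j)$ are bounded martingale differences for the filtration generated by $Z_0,B,\omega_0,\dots,\omega_j$. Their sum therefore has $L^2$-norm at most $C\sqrt N$. Combining this with (5.6) and (5.7),
$$
\mathbb E\Big|\sum_{j<N}\ell(P_j,\xi_j,\zeta_j)-\sum_{j<N}\bar\ell(x_j,\xi_j,\zeta_j)\Big|\le C\big(\theta N+\sqrt N\big).
$$
For $\theta$ small and $N$ large, the two sums differ by at most $3N$, except with probability $\delta_1$.

By (5.2), $\mathbb P(x_j\notin K)\le e^2\delta_1$. So at least half of the points $x_0,\dots,x_{N-1}$ lie in $K$, except with probability $2e^2\delta_1<15\delta_1$. In that case, (4.1) shows that the second sum is at least $\Gamma N/4\ge6N$.

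Outside the two exceptional events, (5.5) gives $3\log|A_N|\ge3N$. ∎

### 5.3 Proof of Theorem 3.1

Fix $\theta$ small enough for Lemmata 4.3 and 5.1 and Proposition 5.2, and put $c=\theta^3/2$. For large $d$, the condition $\lambda\le c\sqrt d$ implies $\kappa\le\theta^2$, and $e^N/(2\sqrt2)\ge e^{c\sqrt d}$. Part (iii) and Assumptions A1–A5 were verified in Section 4.2.

*Proof of (i).* Let $\Omega=\mathcal E\cap\{|A_N|\ge e^N\}$. For large $d$ we have $\mathbb P(\Omega^c)\le17\delta_1=0.17\,\delta^2$. By Markov's inequality, $\mathbb P(\Omega^c\mid\omega)\le0.17\,\delta$ for a fraction at least $1-\delta$ of the words $\omega$.

Fix such a word. The set of $z$ with $\mathbb P(\Omega^c\mid\omega,Z_0=z)>\frac12$ has $\gamma_d$-measure at most $0.34\,\delta$. Its $\mu_0$-measure is therefore at most $0.34\,e\delta<\delta$. Since $\Omega\in\mathcal G$, Lemma 5.1 gives $\mathbb E|J_N(z)|\ge e^N/2$ for almost every other $z$. As $DX_1=J_N/\sqrt2$, this proves (3.1).

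*Proof of (ii).* Let $\kappa=0$, and choose a unit vector $a$ with $|J_N(z)a|\ge e^{c\sqrt d}$. Consider the curves
$$
\varphi_\sigma(\tau)=Z_\sigma\big(z+\tau e^{-c\sqrt d/2}a\big)-Z_\sigma(z),\qquad\tau\in[0,1].
$$
Then $|\varphi_N'(0)|\ge e^{c\sqrt d/2}$. Let $\Lambda$ be the bound on $|Du_\sigma|$ from Lemma 4.3, and fix an integer $l\ge\max(2,4(\Lambda+1)/c)$.

Suppose that $|\varphi_\sigma(\tau)|\le\eta$ for all $\sigma$ and $\tau$, where $\eta\in(0,1)$. Put $R_\sigma=\eta+\sup_\tau|\varphi_\sigma^{(l)}|$. The Landau–Kolmogorov interpolation inequality on $[0,1]$ gives
$$
\sup_\tau|\varphi_\sigma^{(i)}|\le C_l\,\eta^{1-i/l}R_\sigma^{i/l},\qquad1\le i<l .
$$

By the chain rule, $\partial_\sigma\varphi_\sigma^{(l)}$ equals $Du_\sigma\,\varphi_\sigma^{(l)}$ plus finitely many terms of the form
$$
D^pu_\sigma\big[\varphi_\sigma^{(i_1)},\dots,\varphi_\sigma^{(i_p)}\big],\qquad p\ge2,\quad i_1+\dots+i_p=l .
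$$
Each such term is at most a constant times $\eta^{p-1}R_\sigma$. Hence $|\partial_\sigma\varphi_\sigma^{(l)}|\le(\Lambda+C_l'\eta)R_\sigma$, with $C_l'$ independent of $d$.

Choose $\eta$ so that $C_l\eta\le1$ and $C_l'\eta\le1$. Since $R_0=\eta$, we get $R_N\le\eta e^{(\Lambda+1)N}$. Using $N\le\sqrt d$,
$$
e^{c\sqrt d/2}\le|\varphi_N'(0)|\le C_l\eta\,e^{(\Lambda+1)N/l}\le e^{c\sqrt d/4},
$$
which is a contradiction. So $|\varphi_\sigma(\tau)|>\eta$ for some $\sigma$ and $\tau$, and (ii) holds with $c'=\eta/\sqrt2$. ∎

### 5.4 Consequences and scope

**Remark 5.3 (Errors in the control).** The separation in (ii) can also be caused by an error in the velocity field. Let $\Delta_t=X_t(z')-X_t(z)$, and consider the path
$$
\widehat X_t=X_t(z)+\min(1,t\sqrt d)\,\Delta_t .
$$
It starts at $z$ and solves $\widehat X_t'=v_t(\widehat X_t)+a_t$, where $a_t=0$ for $t>d^{-1/2}$. By (iii), for $t\le d^{-1/2}$ we have $|\Delta_t|\le Ce^{-c\sqrt d/2}$ and $|a_t|\le C\sqrt d\,e^{-c\sqrt d/2}$. So for large $d$, an exponentially small and spatially constant error in the control displaces the particle by at least $c'$.

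**Remark 5.4 (What is not claimed).** Theorem 3.1 concerns trajectories under the exact minimal control, and the marginals remain those in (2.3). It makes no statement about other solutions of (1.1), or about the finite-particle scheme of [20, Section 5]. For $\lambda>0$, the lower bound holds in mean over the noise, and we have not proved it for a typical noise path. The values of $W$ for which (i) holds may depend on $\lambda$. The constants $c$, $c'$ and $d_0$ are not explicit.

## A Deferred proofs

### A.1 Proof of Lemma 2.1

*Uniqueness.* Suppose $\nabla f$ is bounded and $\nabla\cdot(\nu_V\nabla f)=0$. Then $f$ grows at most linearly. Testing the equation against $f$ times a cutoff, and removing the cutoff, gives $\int|\nabla f|^2d\nu_V=0$.

*Existence and (i).* Let $Y_\tau(z)$ solve
$$
dY=-\big(Y+\nabla V(Y)\big)\,d\tau+\sqrt2\,dB,\qquad Y_0=z .
$$
This process has invariant measure $\nu_V$ and generator $\mathcal L=\Delta-\langle z+\nabla V,\nabla\rangle$. Since $I+\nabla^2V\succeq\frac12I$, we have $|DY_\tau|\le e^{-\tau/2}$.

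For $l\ge2$, the derivative $D^lY$ starts from zero and solves the same linear equation as $DY$, with a forcing term. This term is a sum of derivatives of $V$ of order at most $l+1$, each applied to at least two lower derivatives of $Y$. By induction the forcing is at most $Ce^{-\tau}$, and so $|D^lY_\tau|\le Ce^{-\tau/2}$.

It follows that
$$
h(z)=-\int_0^\infty\Big(\mathbb E\,g(Y_\tau(z))-\int g\,d\nu_V\Big)d\tau
$$
converges locally uniformly together with all its derivatives. The backward Kolmogorov equation gives $\mathcal Lh=g-\int g\,d\nu_V$, so $u=\nabla h$ is the required field. By the chain rule,
$$
[u]_{l-1}(z)\le C\int_0^\infty e^{-\tau/2}\,\mathbb E\,[g]_l(Y_\tau(z))\,d\tau. \tag{A.1}
$$
This proves the bound in (i).

Write $u'=u[V',g']$. Subtracting the equations for $u$ and $u'$ and using uniqueness gives
$$
u-u'=u[V,G],\qquad G=g-g'+\langle\nabla(V-V'),u'\rangle. \tag{A.2}
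$$
Here the additive constant is identified by integrating against $\nu_V$. The asserted continuity follows from (A.2) and the bound just proved.

*Proof of (ii).* By (i) we have $\|u'\|_2\le C$, so $[G]_2\le C\eta e^{|s|}$. In view of (A.1) and (A.2), it suffices to show that
$$
\mathbb E\,e^{|s(Y_\tau(z))|}\le Ce^{|s(z)|}.
$$
The process $Y$ stays within distance $\frac12$ of the Ornstein–Uhlenbeck process with the same starting point and noise. Choose $y_*$ with $|y_*|=\sqrt n$ and $|y-y_*|=|s(z)|$. Then
$$
|s(Y_\tau(z))|\le\tfrac12+|s(z)|+|f-\sqrt n|,\qquad f=\big|e^{-\tau}y_*+\sqrt{1-e^{-2\tau}}\,\mathcal N\big|,
$$
where $\mathcal N\sim\gamma_n$. The function $f$ is 1-Lipschitz in $\mathcal N$ and $\mathbb Ef^2=n$. So (2.1) applies. ∎

### A.2 Proof of Lemma 4.1

*Brackets of gradients.* Let $b=(b_1,b_2)$ be one of the fields defining $F$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis. Then
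$$
b_i\mathbf e_i=\nabla^2(x_i^2/2)\,\nabla(x_ib_i)-\nabla^2(x_i^3/6)\,\nabla b_i .
$$
The two polynomials may be cut off outside a neighbourhood of $\operatorname{supp}b$. With the Lie bracket $[X,Y]=DY\,X-DX\,Y$, we also have
$$
2\nabla^2\psi\,\nabla\phi=[\nabla\phi,\nabla\psi]+\nabla\langle\nabla\phi,\nabla\psi\rangle .
$$
Hence $b=\nabla\phi_0+\sum_{i=1}^4[\nabla\phi_i,\nabla\psi_i]$ for suitable $\phi_i,\psi_i\in C_c^\infty(\mathbb R^2)$.

*An isotopy generated by gradients.* Write $\exp(X)$ for the time-one map of a field $X$. Let $G_\tau$ be the composition of $\exp(\tau^2\nabla\phi_0)$ with the four commutators
$$
\exp(-\tau\nabla\psi_i)\circ\exp(-\tau\nabla\phi_i)\circ\exp(\tau\nabla\psi_i)\circ\exp(\tau\nabla\phi_i).
$$
Taylor's formula gives $G_\tau=\mathrm{Id}+\tau^2b+O(\tau^3)$ in every $C^l$.

Thus $G_\tau$ is a one-step scheme, with step $\tau^2$ and local error $O(\tau^3)$, for the flow of $b$ together with its variational equations up to order $l$. Let $\tau^{-2}$ be an integer. The discrete Grönwall inequality gives
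$$
\|G_\tau^{\,j}-\exp(j\tau^2b)\|_l=O(\tau)\qquad\text{uniformly for }0\le j\le\tau^{-2}.
$$

Now run the gradient flows that make up the $\tau^{-2}$ iterates of $G_\tau$ one after another, and do this in turn for each factor of $F$. After a smooth change of time, we obtain an isotopy $(\Psi_\sigma)_{0\le\sigma\le1/2}$ with the following properties.

* It starts at the identity and is stationary near both endpoints.
* It is generated by smooth gradient fields supported in a fixed ball.
* In every $C^l$, we have $\Psi_{1/2}=F+O(\tau)$.
* In every $C^l$, each $\Psi_\sigma$ is within $O(\tau)$ of a member of a fixed compact family of $\gamma_2$-preserving diffeomorphisms, namely the partial flows defining $F$.

*The loop.* For $\sigma\le\frac12$, define $w$ by $(\Psi_\sigma)_\#\gamma_2=e^{-w(\sigma,\cdot)}\gamma_2$. That is,
$$
e^{-w(\sigma,\Psi_\sigma(x))}=\frac{\gamma_2(x)}{\gamma_2(\Psi_\sigma(x))\det D\Psi_\sigma(x)} .
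$$
The right side equals one outside the fixed ball. By the last property above, it is $1+O(\tau)$ in every $C^l$. The derivatives of $\Psi_\sigma^{-1}$ are bounded uniformly in $\sigma$ and small $\tau$, so $\|w(\sigma,\cdot)\|_l=O(\tau)$. By uniqueness in Lemma 2.1, the gradient field generating $\Psi$ is $u[w,\partial_\sigma w]$.

On $[\frac12,1]$, set $w(\sigma,\cdot)=\chi(\sigma)\,w(\frac12,\cdot)$. Here $\chi$ is a fixed smooth function that equals one near $\frac12$ and zero near $1$. By Lemma 2.1(i), the corresponding field is $O(\tau)$ in $\|\cdot\|_1$, so its flow is $\mathrm{Id}+O(\tau)$ in that norm. Therefore $\|F_w-F\|_1=O(\tau)$, and the lemma follows by taking $\tau$ small. ∎
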